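\documentclass[reqno,11pt,a4paper]{amsart}
\usepackage{amssymb}
\usepackage[headings]{fullpage}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks]{hyperref}

\newcommand{\E}{\mathsf{E}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\MSR}{\mathsf{MSR}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}[1]{\mathbf{1}_{#1}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cP}{\mathcal{P}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Performance measures and independent returns]{Which performance measures can be maximized\\ one period at a time?}
\author{Claude}
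\date{Autonomous unpublished manuscript}

\begin{abstract}
When returns are independent, the monotone Sharpe ratio is maximized period by period and its maximal values compound. This paper determines which other criteria behave in this way in finite-state markets. We consider law-invariant, scale-invariant, monotone performance measures that are continuous in cash, strictly increasing in cash on gambles with positive mean, and either risk averse or not always maximized by two-valued payoffs. No expected utility structure, concavity or smoothness is assumed. Three properties are then equivalent: maximal global performance is a function of maximal local performances; a myopic strategy is optimal; and efficient strategies in complete markets stay efficient as time passes. They hold exactly for the increasing transforms of a one-parameter family of HARA ratios, each dual to a single R\'enyi divergence. As consequences, we classify the non-degenerate law-invariant variational preferences and the mean--deviation models with these properties, and we obtain a dynamic characterization of monotone mean--variance utility.
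\end{abstract}
\maketitle

\section{Introduction}

Two markets that are equally good over one period need not be equally good over two. Take three equally likely states. Let market $A$ offer at zero cost every payoff $W$ with $\E[ZW]=0$, where $Z=(\frac12,1,\frac32)$, and let market $B$ offer only the multiples of $W^*=(3,0,-1)$. Judged by the gain--loss ratio $\E[W^+]/\E[W^-]$ of Bernardo and Ledoit \cite{BL}, the payoff $W^*$ is the best one in $A$, so both markets score $3$. Now repeat each market independently and allow positions to be revised in between. Then $A$ scores $9$, whereas $B$ scores at most $45/7$ (Example~\ref{E:gainloss}). The one-period score does not determine the two-period score, and the best one-period portfolio is the wrong building block.

\v{C}ern\'y, Ruf and Schweizer \cite{CRS} show that this cannot happen for the monotone Sharpe ratio $\MSR$, the performance measure behind monotone mean--variance utility. For very general independent returns they construct the optimal strategy from local optimizers, and they prove a compounding formula which for two periods reads
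\begin{equation}\label{eq:compound}
1+\MSR^2(AB)=\big(1+\MSR^2(A)\big)\big(1+\MSR^2(B)\big).
\end{equation}
Here $AB$ is the market $A$ followed by the market $B$. Their stated purpose is to understand how global performance is generated by local market conditions. We ask the converse question: \emph{for which criteria is it generated locally at all?}

Within expected utility, myopia is classically tied to hyperbolic absolute risk aversion (HARA) \cite{Mossin,Hakansson}. That answer does not cover mean--risk criteria, reward--risk ratios or variational preferences. These are usually not time consistent and have no Bellman equation from which to argue. Among law-invariant risk measures, exact time consistency essentially leaves only the entropic one \cite{KS}, and so it excludes the very example \eqref{eq:compound}.

We show that the answer is nevertheless a one-parameter family. Within a wide class of criteria, any rule that determines two-period performance from one-period performances forces the criterion to be an increasing transform of
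\[
\max_{t\geq0}\,-\log\|(1-tW)^+\|_p\ \ (p\geq1),\qquad
\max_{t\geq0}\,-\log\E[\e^{-tW}],\qquad\text{or}\qquad
\max_{t\geq0,\,tW\geq-1}\log\|1+tW\|_p\ \ (p\leq1).
\]
The monotone Sharpe ratio corresponds to $p=2$.

Section~\ref{S:2} fixes the setting (Subsection~\ref{SS:setup}), describes this family (Subsection~\ref{SS:hara}), and then establishes the following for finite-state markets and performance measures in the sense of Definition~\ref{D:pm}.
\begin{enumerate}[(a)]
\item If the measure is risk averse, or is not always maximized by two-valued payoffs, then aggregation of performance, optimality of a myopic strategy, and time consistency in efficiency are equivalent. Each of them characterizes the family above (Subsection~\ref{SS:main}).
\item If time consistency in efficiency is required only for identically distributed returns, a HARA portfolio must still be efficient in every complete market with equally likely states and distinct state prices. Its exponent may now vary with the market (Subsection~\ref{SS:iid}).
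\end{enumerate}
Section~\ref{S:3} applies (a) to the monotone Sharpe ratio, to variational preferences and to mean--deviation analysis. Section~\ref{S:4} contains examples, Section~\ref{S:5} discusses earlier work, and Section~\ref{S:6} concludes. Proofs are in the appendices.

\section{Dynamically consistent performance measures}\label{S:2}

\subsection{Gambles and markets}\label{SS:setup}
All probability spaces are finite, and every state has positive probability. A \emph{gamble} is a random variable that takes both positive and negative values. It is \emph{favourable} if its mean is positive. A \emph{density} is a random variable $Z>0$ with $\E[Z]=1$.

\begin{definition}\label{D:pm}
A \emph{performance measure} is a real function $\pi$ on gambles such that
\begin{enumerate}[(P1)]
\item $\pi(W)$ depends only on the law of $W$, and $\pi(tW)=\pi(W)$ for $t>0$;
\item $W\leq W'$ implies $\pi(W)\leq\pi(W')$;
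\item $m\mapsto\pi(W+m)$ is continuous where $W+m$ is a gamble, and strictly increasing where $W+m$ is a favourable gamble.
\end{enumerate}
It is \emph{risk averse} if $\pi(W')\leq\pi(W)$ whenever $W'$ is a mean-preserving spread of $W$.
\end{definition}

By (P2) and (P3), $\pi$ is continuous on the gambles of any fixed space. Scale invariance is only a normalization. Leverage is unrestricted in our markets, so a preference functional $V$ has the same maximal values as $W\mapsto\sup_{t\geq0}V(tW)$.

A \emph{market} $M$ is a probability space together with a linear space of zero-cost gains, also denoted by $M$. We require that every non-zero gain be a gamble (there is no arbitrage) and that some gain be favourable (there is a risk premium). Put
\[
\pi(M)=\max_{W\in M\setminus\{0\}}\pi(W).
\]
The maximum exists by continuity and scale invariance, and the maximizers are called \emph{efficient}. The set $\mathcal Z_M$ of densities $Z$ with $\E[ZW]=0$ for all $W\in M$ is non-empty by the fundamental theorem of asset pricing. The \emph{complete} markets are those of the form
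\[
C_Z=\{W:\E[ZW]=0\}
\]
for a non-constant density $Z$.

The two-period market $AB$ lives on the product of the two probability spaces. Its gains are
\[
W(\omega,\omega')=W_1(\omega)+W_2^{\omega}(\omega'),\qquad W_1\in A,\quad W_2^\omega\in B.
\]
We call $W_1$ and $W_2^\omega$ the first-period and second-period \emph{positions} of $W$. They are determined by $W$, because $B$ contains no non-zero constant. This operation is associative, which defines $M_1\cdots M_n$ and $M^n$. Moreover $C_ZC_{Z'}=C_{ZZ'}$, where $Z$ and $Z'$ are taken to be independent.

\begin{definition}
A performance measure is \emph{digital} if every complete market with equally likely states has an efficient gain that takes only two values.
\end{definition}

\subsection{HARA ratios}\label{SS:hara}
For $Y\geq0$, let $\|Y\|_q=(\E[Y^q])^{1/q}$ be the power mean of order $q\in[-\infty,\infty]$. The orders $-\infty$, $0$, $\infty$ give the minimum, the geometric mean and the maximum. For $\alpha\in[-\infty,\infty]\setminus\{1\}$ let $p=\alpha/(\alpha-1)$, with $p=1$ for $\alpha=\pm\infty$. Define
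\[
s_\alpha(W)=\begin{cases}
-\log\|(1-W)^+\|_p,&\alpha>1,\\
-\log\E[\e^{-W}],&\alpha=1,\\
\log\|1+W\|_p,&\alpha<1,
\end{cases}
\qquad
D_\alpha(Z)=\begin{cases}
\log\|Z\|_\alpha,&\alpha>1,\\
\E[Z\log Z],&\alpha=1,\\
-\log\|Z\|_\alpha,&\alpha<1.
\end{cases}
\]
For $\alpha<1$ we set $s_\alpha(W)=-\infty$ unless $W\geq-1$. Up to a constant factor, $D_\alpha$ is a R\'enyi divergence between the pricing measure and the physical measure. The \emph{HARA ratio} of order $\alpha$ is
\[
H_\alpha(W)=\max_{t\geq0}s_\alpha(tW).
\]
For finite $\alpha$, these are transforms of the generalized Sharpe ratios of Hodges \cite{Hodges} and \v{C}ern\'y \cite{C03}.

For finite $\alpha$ put
\[
\varphi_\alpha(z)=\int_1^z x^{\alpha-2}\,\dd x,\qquad W_\alpha(Z)=\E[Z\varphi_\alpha(Z)]-\varphi_\alpha(Z).
\]
Define $W_\infty(Z)$ and $W_{-\infty}(Z)$ in the same way, with $\varphi_\alpha(Z)$ replaced by $\one{\{Z=\max Z\}}$ and $-\one{\{Z=\min Z\}}$, respectively. The next proposition collects essentially known facts. It is proved in Appendix~\ref{A:hara}.

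\begin{proposition}\label{P:hara}
Let $\alpha\in[-\infty,\infty]$.
\begin{enumerate}[(1)]
\item\label{h1} $H_\alpha$ is a risk-averse performance measure. It is positive on favourable gambles and zero on all others. It is jointly continuous in the values of the gamble and the probabilities of the states.
\item\label{h2} $H_\alpha(M)=\max_{W\in M}s_\alpha(W)=\inf_{Z\in\mathcal Z_M}D_\alpha(Z)$ for every market $M$.
\item\label{h3} For finite $\alpha$, the efficient gains of $C_Z$ are the positive multiples of $W_\alpha(Z)$. For $\alpha=\infty$ they are the non-zero gains that equal their maximum outside $\{Z=\max Z\}$. For $\alpha=-\infty$ they are the non-zero gains that equal their minimum outside $\{Z=\min Z\}$.
\item\label{h4} $H_\alpha(M_1\cdots M_n)=\sum_{k}H_\alpha(M_k)$. If $W_k$ maximizes $s_\alpha$ over $M_k$, an efficient gain $X_n$ of $M_1\cdots M_n$ is given by
\[
X_0=0,\qquad X_k=X_{k-1}+r(X_{k-1})W_k,
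\]
where $r(x)$ equals $(1-x)^+$ for $\alpha>1$, $1$ for $\alpha=1$, and $1+x$ for $\alpha<1$.
\end{enumerate}
\end{proposition}

\subsection{The characterization}\label{SS:main}
The main result is the converse of Proposition~\ref{P:hara}.

\begin{theorem}\label{T:main}
Let $\pi$ be a performance measure that is risk averse or not digital. The following are equivalent.
\begin{enumerate}[(i)]
\item\label{m1} \emph{(Aggregation.)} There is a function $\Phi$ such that $\pi(AB)=\Phi(\pi(A),\pi(B))$ for all markets $A$ and $B$.
\item\label{m2} \emph{(Myopia.)} For all markets $M_1,\dots,M_n$, there is an efficient gain of $M_1\cdots M_n$ whose positions in each period $k$ are zero or efficient in $M_k$.
\item\label{m3} \emph{(Time consistency in efficiency.)} For all complete markets $A$ and $B$, the second-period positions of every efficient gain of $AB$ are zero or efficient in $B$.
\item\label{m4} There are $\alpha\in[-\infty,\infty]$ and a continuous, strictly increasing $h:(0,\infty)\to\R$ such that $\pi(W)=h(H_\alpha(W))$ for all favourable gambles $W$.
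\end{enumerate}
If these conditions hold, then $\alpha$ is unique and, for all markets $M_1,\dots,M_n$,
\begin{equation}\label{eq:main}
h^{-1}\big(\pi(M_1\cdots M_n)\big)=\sum_{k=1}^n h^{-1}\big(\pi(M_k)\big)=\sum_{k=1}^n\ \inf_{Z\in\mathcal Z_{M_k}}D_\alpha(Z).
\end{equation}
\end{theorem}

\begin{remark}
Nothing is assumed about $\Phi$. For a measure that is not digital, risk aversion on favourable gambles is a conclusion of the theorem. Finite-state markets are particular models with independent increments. Hence each of \ref{m1}--\ref{m3} also forces \ref{m4}, on finitely-valued gambles, when it is imposed on a larger class of models such as that of \cite{CRS}.
\end{remark}

\begin{remark}
Condition \ref{m3} adapts the notion of Cui, Li, Wang and Zhu \cite{CLWZ}. The investor may change her leverage at the intermediate date, but she must stay on the efficient frontier. We state it for complete markets because, for $\alpha>1$, wealth in an incomplete market may overshoot the level $1$ in Proposition~\ref{P:hara}\ref{h4}. After that, small positions of any kind leave performance unchanged.
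\end{remark}

The proof is in Appendices~\ref{A:complete}--\ref{A:main} and runs as follows. In a complete market with equally likely states and distinct state prices, efficient wealth is a monotone function of the logarithm of the state price. This function depends on the whole market in an unknown way. We therefore build one three-period market that contains everything to be compared. Its first period spreads the log state price over a long, fine grid. Its second period is an arbitrary test market, and its third is a fixed three-state market. Each of \ref{m1}--\ref{m3} makes the unknown function harmonic, on the grid, for a random walk determined by the third period. In the limit such a function is exponential, and this identifies the efficient gain of the test market. It then remains to recover $\pi$ from its efficient gains.

\subsection{Identically distributed returns}\label{SS:iid}
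Theorem~\ref{T:main} uses periods with different return distributions. Much of the rigidity survives when all periods are alike. The proof of the next result is in Appendix~\ref{A:iid}.

\begin{theorem}\label{T:iid}
Let $\pi$ be a performance measure. Suppose that, for every complete market $C$ and every $n\geq2$, the last-period positions of every efficient gain of $C^n$ are zero or efficient in $C$. Let $C_Z$ be a complete market with equally likely states in which the values of $Z$ are distinct. Then $W_\alpha(Z)$ is efficient in $C_Z$ for some $\alpha\in[-\infty,\infty]$, which may depend on $Z$.
\end{theorem}

\section{Economic implications}\label{S:3}
The proofs for this section are in Appendix~\ref{A:econ}.

\subsection{The monotone Sharpe ratio}
Several HARA ratios have familiar meanings. The quantity $\exp(H_{-\infty})-1$ is the ratio of the mean to the maximal loss. The ratio $H_0$ is the Kelly growth rate, and $\sqrt{2H_1}$ is the generalized Sharpe ratio of \cite{Hodges}. The number $\exp(-H_\infty)$ is the probability level at which the expected shortfall vanishes. By \cite[Section~3.2]{CRS}, for favourable $W$,
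\[
1+\MSR^2(W)=\exp\big(2H_2(W)\big).
\]
Thus \eqref{eq:compound} is the case $\alpha=2$ of \eqref{eq:main}. Binary bets suffice to single out this case.

\begin{corollary}\label{C:msr}
Let $\pi$ be as in Theorem~\ref{T:main} and satisfy one of \ref{m1}--\ref{m3}. Suppose that two-valued favourable gambles with equal Sharpe ratios have equal performance. Then, on favourable gambles, $\pi$ is a strictly increasing function of the monotone Sharpe ratio.
\end{corollary}

\subsection{Variational preferences}
Let $V$ be a real function on random variables that is law invariant, monotone, concave and averse to mean-preserving spreads, with $V(0)=0$ and $V(W+m)=V(W)+m$ for constants $m$. Equivalently, $-V$ is a convex risk measure with the corresponding properties. The penalty of $V$ is
\[
c_V(Z)=\sup_W\,\{V(W)-\E[ZW]\},
\]
where $W$ ranges over the random variables on the space of $Z$. We call $V$ a \emph{non-degenerate variational utility} if $0<c_V(Z)<\infty$ for every non-constant density $Z$. This says that access to a complete market has positive and finite value. Put
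\[
\pi_V(W)=\sup_{t\geq0}V(tW).
\]
The efficient gains of $\pi_V$ are the optimal gains of the utilities $V(\gamma\,\cdot)/\gamma$, with risk aversion $\gamma>0$.

\begin{corollary}\label{C:var}
Let $V$ be a non-degenerate variational utility. Then $\pi_V$ is a risk-averse performance measure. It satisfies \ref{m1}--\ref{m3} if and only if $c_V=h\circ D_\alpha$ on non-constant densities, for some $\alpha\in[-\infty,\infty]$ and some continuous, strictly increasing $h$. In this case, with $h(0)=0$,
\begin{equation}\label{eq:var}
V(W)=\inf_Z\,\{\E[ZW]+h(D_\alpha(Z))\}.
\end{equation}
If in addition $V(W)=\E[W]-\frac12\Var(W)$ for all two-valued $W$ with $W<\E[W]+1$, then $V$ is the monotone mean--variance utility.
\end{corollary}

Multiplier preferences \cite{HS} correspond to $\alpha=1$ and linear $h$. Monotone mean--variance utility corresponds to $\alpha=2$ and $h(x)=(\e^{2x}-1)/2$. It is usually justified as the minimal monotone modification of the Markowitz criterion \cite{MMRT}. Corollary~\ref{C:var} replaces minimality by a dynamic requirement, and it asks for agreement with Markowitz only on binary bets.

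\subsection{Mean--deviation analysis}
By a \emph{deviation measure} we mean a law-invariant, sublinear real function $\varrho$ on random variables that is unchanged by adding constants, is positive on non-constant variables, and does not decrease under mean-preserving spreads; cf.\ \cite{RUZ}. Examples are the semideviation, the mean absolute deviation, the Gini mean difference, and the expected shortfall of the centred payoff. The analogue of the monotone Sharpe ratio is
\[
\pi_\varrho(W)=\sup\left\{\frac{\E[W']}{\varrho(W')}:\ W'\leq W,\ \E[W']>0\right\},\qquad\sup\emptyset=0.
\]

\begin{corollary}\label{C:dev}
For a deviation measure $\varrho$, the ratio $\pi_\varrho$ is a risk-averse performance measure. It satisfies \ref{m1}--\ref{m3} if and only if $\varrho(W)$ is a constant multiple of one of
\[
\sqrt{\Var(W)},\qquad \E[W]-\min W,\qquad \max W-\E[W].
\]
\end{corollary}

Apart from the two one-sided ranges, every replacement of the standard deviation therefore destroys aggregation, myopia and time consistency in efficiency.

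\section{Examples}\label{S:4}
Example~\ref{E:gainloss} completes the opening illustration. Example~\ref{E:jeffreys} shows that condition \ref{m1} cannot be restricted to complete markets. Example~\ref{E:max} shows that the exponent in Theorem~\ref{T:iid} can depend on the market. Example~\ref{E:digital} shows that the hypothesis of Theorem~\ref{T:main} cannot be dropped.

\begin{example}\label{E:gainloss}
Let $\pi(W)=\E[W^+]/\E[W^-]$. If $\E[ZW]=0$, then $\pi(W)\leq\max Z/\min Z$. Equality holds exactly when gains occur only on $\{Z=\min Z\}$ and losses only on $\{Z=\max Z\}$. For the markets of the introduction this gives $\pi(A)=\pi(B)=3$ and $\pi(AA)=9$.

To bound $\pi(BB)$, use the density $(\frac12,1,\frac32)$ in the first period. In the second period use $(\frac35,\frac35,\frac95)$, $(\frac12,1,\frac32)$ or $(\frac37,\frac97,\frac97)$, according to the first outcome. Each of these prices $W^*$ at zero. The product ranges from $\frac3{10}$ to $\frac{27}{14}$, so $\pi(BB)\leq45/7$.

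If $Z$ has four distinct values on four equally likely states, every efficient gain of $C_Z$ takes exactly three values, which no $W_\alpha(Z)$ does. By Theorem~\ref{T:iid}, time consistency in efficiency fails even for identically distributed returns.
\end{example}

\begin{example}\label{E:jeffreys}
Let $V(W)=\inf_Z\E[ZW+(Z-1)\log Z]$. This is a non-degenerate variational utility with $c_V=D_0+D_1$. Hence $\pi_V(AB)=\pi_V(A)+\pi_V(B)$ for all complete markets $A$ and $B$. The efficient gains of $C_Z$ are affine in $\log Z-1/Z$, and $\log z-1/z$ is a strictly increasing function that is not affine in any $\varphi_\alpha(z)$. So \ref{m4} fails, and with it \ref{m1}--\ref{m3}.
\end{example}

\begin{example}\label{E:max}
Let $\pi=H_0\vee H_2$. By Proposition~\ref{P:hara}, $\pi(M^n)=n\pi(M)$ for every market $M$, and the hypothesis of Theorem~\ref{T:iid} holds. Consider three-state densities with distinct values. We have $D_0(Z)>D_2(Z)$ if the states are equally likely and one value is close to zero. We have $D_2(Z)>D_0(Z)$ if $Z=2$ in a state of small probability and the other two values are close enough to each other. The efficient ray is spanned by $W_0(Z)$ in the first case and by $W_2(Z)$ in the second. So \ref{m4} fails.
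\end{example}

\begin{example}\label{E:digital}
Let $\pi(W)=\max\{\|1+tW\|_2:\ t\geq0,\ tW\geq-1\}$. This is a performance measure. If terminal wealth is non-negative, so is intermediate wealth, and backward induction gives $\pi(AB)=\pi(A)\pi(B)$. However, $\pi$ takes arbitrarily large values on gambles with mean zero, so it is not of the form \ref{m4}. Its objective is convex, and in a complete market it stakes everything on one state. It is digital and not risk averse.
\end{example}

\section{Related studies}\label{S:5}

\subsection{Myopic portfolios and compounding}
Mossin \cite{Mossin} and Hakansson \cite{Hakansson} study myopia within expected utility, and Cass and Stiglitz \cite{CS} characterize fund separation there. Formula \eqref{eq:compound} and the local construction of the optimal strategy are proved in \cite{CRS} for semimartingales with independent increments. \v{C}ern\'y and Ruf \cite{CR} study local optimizers for a wider class of utility functions, including the HARA class. In \cite{CRS} tractability comes from writing the criterion as the cash-invariant hull of an expected utility; see also \cite{CRS2}. Example~\ref{E:jeffreys} is such a hull as well, so this representation alone does not yield a compounding rule. We are not aware of an earlier converse that allows general law-invariant criteria.

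\subsection{Time consistency}
Kupper and Schachermayer \cite{KS} show that law invariance, relevance and time consistency characterize the entropic dynamic risk measures. Time consistency in efficiency was introduced in \cite{CLWZ} for the mean--variance problem. Corollary~\ref{C:var} is a classification for this weaker notion. Relative entropy is replaced by a function of one R\'enyi divergence of any order. Coherent risk measures built from R\'enyi divergences are studied by Pichler and Schlotter \cite{PS}.

\subsection{Performance measures}
Cherny and Madan \cite{CM} give a static axiomatic theory of performance measures, and Definition~\ref{D:pm} retains their monotonicity and scale invariance. Zhitlukhin \cite{Zh} extends the monotone Sharpe ratio by replacing the standard deviation with $L^p$ deviations. By Corollary~\ref{C:dev}, for $1\leq p<\infty$ these ratios aggregate only when $p=2$.

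\subsection{Additive divergences and methods}
Mu, Pomatto, Strack and Tamuz \cite{MPST} prove that additive divergences which satisfy the data-processing inequality and are finite on bounded experiments are mixtures of R\'enyi divergences. In our language this concerns additive valuations of complete markets, where mixtures do occur (Example~\ref{E:jeffreys}). Theorem~\ref{T:main} does not assume additivity and arrives at a single order. Its proof does not use their result.

Three classical ideas do enter the proof. The rearrangement argument in Lemma~\ref{L:complete} is that of Dybvig \cite{Dybvig}. The extreme-point argument in Lemma~\ref{L:rigid} is that of Choquet and Deny \cite{CD,Deny}. The recovery of $\pi$ from its efficient gains is a revealed-preference argument in the spirit of Samuelson \cite{Sam}.

\section{Conclusions}\label{S:6}
Under the assumptions of Theorem~\ref{T:main}, global performance is generated by local performance only for the HARA ratios. After a change of scale, addition is then the only aggregation rule. The same criteria are the only ones that admit myopic optimal strategies, and the only ones that are time consistent in efficiency. Among them, agreement with the Sharpe ratio on binary bets leaves only the monotone Sharpe ratio.

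Two questions are not settled here. We do not classify the aggregating measures that are digital and not risk averse. For identically distributed returns, Theorem~\ref{T:iid} gives a necessary condition only.

\appendix

\section{HARA ratios}\label{A:hara}

\begin{proof}[Proof of Proposition~\ref{P:hara}]
Let $Z$ be a density with $\E[ZW]\leq0$. H\"older's inequality, the entropy inequality and the reverse H\"older inequality give
\begin{align*}
1&\leq\E[Z(1-W)^+]\leq\|Z\|_\alpha\,\|(1-W)^+\|_p, &&\alpha>1,\\
0&\leq-\E[ZW]\leq D_1(Z)+\log\E[\e^{-W}], &&\alpha=1,\\
1&\geq\E[Z(1+W)]\geq\|Z\|_\alpha\,\|1+W\|_p, &&\alpha<1,\ W\geq-1.
\end{align*}
In every case
\begin{equation}\label{eq:weak}
s_\alpha(W)\leq D_\alpha(Z).
\end{equation}

\noindent\ref{h1} Since a gamble takes a negative value, $s_\alpha(tW)<0=s_\alpha(0)$ for all large $t$, locally uniformly in the values and probabilities. As $s_\alpha$ is upper semicontinuous, the maximum in $H_\alpha$ is attained and $H_\alpha$ is upper semicontinuous. For $\alpha\geq1$, lower semicontinuity follows from continuity of $s_\alpha$. For $\alpha<1$ it follows because the supremum is unchanged when restricted to $t$ with $\min(tW)>-1$.

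The derivative of $s_\alpha(tW)$ at $t=0$ is $\E[W]$, so $H_\alpha>0$ on favourable gambles. On the others, \eqref{eq:weak} with $Z=1$ gives $H_\alpha=0$. For favourable $W$ an optimal $t$ is positive, and adding cash strictly increases $s_\alpha(tW)$. Finally, $s_\alpha$ is an increasing transform of the expectation of a concave non-decreasing function. This gives monotonicity and risk aversion.

\smallskip\noindent\ref{h2} The first equality holds because $M$ is a cone. Let $W$ maximize $s_\alpha$ over $M$.

For $\alpha>1$, the sublinear function $Y\mapsto\|Y^+\|_p$ is minimal over $1-M$ at $1-W$. It therefore has a subgradient $Z'$ at this point that is orthogonal to $M$. Such a subgradient satisfies $Z'\geq0$, $\|Z'\|_\alpha\leq1$ and $\E[Z']=\E[Z'(1-W)]=\|(1-W)^+\|_p$.

For $\alpha<1$, the function $Y\mapsto\|Y\|_p$ is superlinear on the non-negative orthant, whose interior meets $1+M$. It has a supergradient $Z'$ at $1+W$ that is orthogonal to $M$. Here $Z'\geq0$, $\|Z'\|_\alpha\geq1$ and $\E[Z']=\|1+W\|_p$.

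For $\alpha=1$, take $Z'=\e^{-W}$, which is orthogonal to $M$ by the first-order condition.

In all three cases $D_\alpha(Z'/\E[Z'])\leq s_\alpha(W)$. Mix $Z'/\E[Z']$ with an element of $\mathcal Z_M$, let the weight of the latter tend to zero, and use \eqref{eq:weak}.

\smallskip\noindent\ref{h3} By \ref{h2}, $H_\alpha(C_Z)=D_\alpha(Z)$. So a gain is efficient exactly when a positive multiple of it gives equality in \eqref{eq:weak}. The listed gains are the cases of equality in the three inequalities above.

\smallskip\noindent\ref{h4} In the three cases we have, respectively,
\[
(1-X_n)^+=\prod_k(1-W_k)^+,\qquad X_n=\sum_kW_k,\qquad 1+X_n=\prod_k(1+W_k).
\]
By independence, $s_\alpha(X_n)=\sum_kH_\alpha(M_k)$. Conversely, if $Z_k\in\mathcal Z_{M_k}$, then $Z_1\cdots Z_n\in\mathcal Z_{M_1\cdots M_n}$ and $D_\alpha(Z_1\cdots Z_n)=\sum_kD_\alpha(Z_k)$. Now apply \ref{h2}.
\end{proof}

\section{Complete markets with equally likely states}\label{A:complete}
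Fix a performance measure $\pi$. For $k\geq2$, let $\cP_k$ be the set of non-constant densities on $\{1,\dots,k\}$ with equally likely states. It is an open subset of the hyperplane $\{\E[Z]=1\}$. Write $c(Z)=\pi(C_Z)$. Call $Z$ \emph{regular} if the efficient gains of $C_Z$ form a single ray.

\begin{lemma}\label{L:complete}
Let $Z,Z'\in\cP_k$ and let $W$ be efficient in $C_Z$.
\begin{enumerate}[(a)]
\item\label{c1} If $Z_i<Z_j$, then $W_i\geq W_j$. Moreover, $\E[W]>0$.
\item\label{c2} The function $c$ is continuous. The pairs $(Z,W)$ with $W$ efficient in $C_Z$ form a closed subset of $\cP_k\times(\R^k\setminus\{0\})$.
\item\label{c3} If $\E[Z'W]\leq0$, then $c(Z')\geq c(Z)$. If $\E[Z'W]<0$, then $c(Z')>c(Z)$.
\item\label{c4} The regular densities form a dense $G_\delta$ subset of $\cP_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
\ref{c1} Let $W^*$ be a permutation of $W$ that is ordered oppositely to $Z$, and put $m=-\E[ZW^*]$. By the rearrangement inequality, $m\geq0$, with equality only if $W$ has the asserted ordering. The variables $Z$ and $W^*$ are non-constant and oppositely ordered, so their covariance is negative. Hence $W^*+m\in C_Z$ is favourable. If $m>0$, then (P1)--(P3) give $\pi(W^*+m)>\pi(W^*)=\pi(W)$, contradicting efficiency. So $m=0$, and both claims follow.

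\smallskip\noindent\ref{c2} The unit sphere of $C_Z$ is compact and varies continuously with $Z$. Apply Berge's maximum theorem.

\smallskip\noindent\ref{c3} The gain $W-\E[Z'W]$ belongs to $C_{Z'}$. Use \ref{c1} and (P3).

\smallskip\noindent\ref{c4} By \ref{c2}, the densities whose efficient gains of norm one form a set of diameter less than $1/n$ make up an open set. So the regular densities form a $G_\delta$ set.

For denseness, fix $Z^0\in\cP_k$ and let
\[
K=\{1\}\cup\{Z\in\cP_k:c(Z)\leq c(Z^0)\}.
\]
Suppose $Z\in\cP_k\setminus K$ has an efficient gain $W$. By \ref{c1} and \ref{c3}, $K$ lies in the open half-space $\{Z':\E[Z'W]>0\}$, which does not contain $Z$. Hence $K$ is convex.

An efficient gain $W^1$ for $Z^1=(1+Z^0)/2$ satisfies $\E[Z^0W^1]=-\E[W^1]<0$. So $c(Z^1)<c(Z^0)$, and $Z^1$ is an interior point of $K$. By \ref{c3}, $Z^0$ is a boundary point.

The gauge of $K$ centred at $Z^1$ is convex, hence differentiable on a dense set \cite[Theorem~25.5]{Rock}. Therefore $Z^0$ is a limit of boundary points $Z\in\cP_k$ at which $K$ has only one supporting half-space. At such a point $c(Z)=c(Z^0)$ by continuity. By \ref{c3}, every efficient gain $W$ of $C_Z$ defines a supporting half-space $\{Z':\E[Z'W]\geq0\}$. This half-space determines $W$ up to a positive factor, so $Z$ is regular.
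\end{proof}

Call $Z\in\cP_k$ \emph{generic} if it is regular and the numbers $\log(Z_i/Z_1)$, $i=2,\dots,k$, are linearly independent over the rationals. By Lemma~\ref{L:complete}\ref{c4} and Baire's theorem, generic densities are dense in $\cP_k$.

\section{A rigidity lemma}\label{A:rigid}
Fix $0<a<b$ and $\kappa\in(0,1)$, and consider the equation
\begin{equation}\label{eq:harm}
y(s+a)=(1-\kappa)\,y(s)+\kappa\,y(s+b).
\end{equation}
Suppose that a non-decreasing $y$ satisfies \eqref{eq:harm} at two points $s,s'$ with $|s-s'|\leq a\wedge(b-a)$. Then $[s,s+b]$ contains $[s',s'+a]$ or $[s'+a,s'+b]$, and so
\begin{equation}\label{eq:harnack}
y(s'+b)-y(s')\leq\frac{y(s+b)-y(s)}{\kappa\wedge(1-\kappa)}.
\end{equation}

Put $e_\beta(s)=\int_0^s\e^{\beta x}\,\dd x$, so that $\varphi_\alpha(z)=e_{\alpha-1}(\log z)$. The ratio $e_\beta(a)/e_\beta(b)$ decreases strictly from $1$ to $0$ as $\beta$ runs through $\R$. Hence there is a unique $\beta$ with $e_\beta(a)=\kappa\,e_\beta(b)$.

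\begin{lemma}\label{L:rigid}
Suppose $a/b$ is irrational. Let $\Sigma_n\subset\R$ be sets that contain $0$ and satisfy $\operatorname{dist}(s,\Sigma_n)\to0$ for every $s\in\R$. Let $y_n:\R\to\R$ be non-decreasing functions with $y_n(0)=0$ and $y_n(b)=1$ that satisfy \eqref{eq:harm} for $s\in\Sigma_n$. Then $y_n\to e_\beta/e_\beta(b)$ pointwise.
\end{lemma}

\begin{proof}
Step 1: The convergence $\operatorname{dist}(\cdot,\Sigma_n)\to0$ is locally uniform. Given a compact interval, for large $n$ we can therefore cover it by boundedly many intervals $[s,s+b]$ with $s\in\Sigma_n$. Each such $s$ is joined to $0$ by a chain in $\Sigma_n$ of bounded length, with steps of size at most $a\wedge(b-a)$. By \eqref{eq:harnack}, the functions $y_n$ are locally uniformly bounded.

By Helly's theorem it suffices to identify any pointwise subsequential limit $y$. It satisfies $y(0)=0$, $y(b)=1$, and \eqref{eq:harm} whenever $s$, $s+a$ and $s+b$ are continuity points. Its right-continuous version thus satisfies \eqref{eq:harm} everywhere. So $\dd y$ is a non-zero element of the cone $\mathcal K$ of non-negative Radon measures $\mu$ with
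\[
\mu\big((s,s+a]\big)=\kappa\,\mu\big((s,s+b]\big),\qquad s\in\R.
\]

\smallskip\noindent Step 2: We show that $\mathcal K$ consists of the multiples of $\e^{\beta s}\dd s$. The cone is translation invariant. It is vaguely closed, because by right-continuity the defining identity need only be checked outside a countable set.

Fix a continuous $\psi\geq\one{[0,b]}$ with compact support, and let $\mathcal K_1=\{\mu\in\mathcal K:\int\psi\,\dd\mu=1\}$. By \eqref{eq:harnack}, the mass that $\mu\in\mathcal K$ gives to a fixed compact set is at most a constant times $\mu((0,b])$. Hence $\mathcal K_1$ is convex and vaguely compact, and every non-zero element of $\mathcal K$ has a multiple in $\mathcal K_1$.

Let $\mu$ be an extreme point of $\mathcal K_1$. Taking increments in \eqref{eq:harm} gives
\[
\mu=(1-\kappa)\,\mu(\,\cdot-a)+\kappa\,\mu(\,\cdot+b-a).
\]
Both translates lie in $\mathcal K$, so both are proportional to $\mu$. It follows that
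\[
\mu(\,\cdot+x)=\chi(x)\,\mu,\qquad\text{where }\chi(x)=\int\psi(s-x)\,\mu(\dd s),
\]
for all $x$ in the group generated by $a$ and $b$. This group is dense, so the identity holds for all $x\in\R$ by continuity. The function $\chi$ is then continuous, positive and multiplicative, say $\chi(x)=\e^{\gamma x}$. The measure $\e^{-\gamma s}\mu(\dd s)$ is translation invariant, so $\mu$ is a multiple of $\e^{\gamma s}\dd s$. Since $\mu\in\mathcal K$, we have $\gamma=\beta$.

Thus $\mathcal K_1$ has only one extreme point, and it is a singleton by the Krein--Milman theorem. In particular $y$ is continuous, and $y=e_\beta/e_\beta(b)$.
\end{proof}

\section{The characterization}\label{A:main}
Conditions \ref{m1}--\ref{m3} are used only through the following consequence.

\begin{lemma}\label{L:star}
Suppose that a performance measure $\pi$ satisfies one of \ref{m1}--\ref{m3}. Let $A$ be a complete market, and let $Z$, $Z'$ be regular densities with efficient gains $W$, $W'$. Then $AC_ZC_{Z'}$ has an efficient gain whose second-period positions are multiples of $W$ and whose third-period positions are multiples of $W'$.
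\end{lemma}

\begin{proof}
Under \ref{m1}, let $B$ and $B'$ be the markets spanned by $W$ and $W'$. Then $\pi(B)=\pi(C_Z)$ and $\pi(B')=\pi(C_{Z'})$. Two applications of \ref{m1} give $\pi(ABB')=\pi(AC_ZC_{Z'})$. So any efficient gain of $ABB'$ will do.

Under \ref{m2}, the claim follows directly from regularity.

Under \ref{m3}, let $X$ be any efficient gain. Applying \ref{m3} to $AC_Z$ and $C_{Z'}$ settles the third period. The three-period market is complete, so $X$ is also efficient in $(AC_{Z'})C_Z$ after the last two coordinates are interchanged. Hence, with the first and third coordinates fixed, $X$ is a constant plus a multiple of $W$. Wealth after two periods is the average of $X$ over the third coordinate with weight $Z'$, so it has the same form. This settles the second period.
\end{proof}

\begin{proposition}\label{P:demand}
Suppose that a performance measure $\pi$ satisfies one of \ref{m1}--\ref{m3}. Then there is one $\alpha\in[-\infty,\infty]$ such that $W_\alpha(Z)$ is efficient in $C_Z$ for every $k$ and every $Z\in\cP_k$ with distinct values. If $\alpha$ is finite, this holds for all $Z\in\cP_k$. If $\alpha$ is infinite, $\pi$ is digital.
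\end{proposition}

\begin{proof}
Step 1: We construct the three periods. For the third, fix once and for all a generic $Z'\in\cP_3$ with increasing values. Write
\[
\big(\log(Z'_j/Z'_1)\big)_{j=1,2,3}=(x'_1,x'_2,x'_3)=(0,a,b),
\]
so that $a/b$ is irrational. Let $W'$ be efficient in $C_{Z'}$. By Lemma~\ref{L:complete}\ref{c1},
\[
\kappa=\frac{W'_1-W'_2}{W'_1-W'_3}\in[0,1].
\]

For the second period, take a regular $Z\in\cP_k$ with distinct values, and let $W$ be efficient in $C_Z$. Label the states so that $x_i=\log(Z_i/Z_1)$ satisfies $0=x_1<\dots<x_k$. Assume for now that the $3k$ numbers $x_i+x'_j$ are distinct. By Lemma~\ref{L:complete}\ref{c4}, such $Z$ are dense in $\cP_k$.

For the first period, choose $\delta_n\downarrow0$, all smaller than $a$, $b-a$ and the gaps $x_{i+1}-x_i$. Choose them so that the numbers $x_i+x'_j$ remain distinct modulo $\delta_n$. Let $G_n=\delta_n\mathbb Z\cap[-n,n]$. Let $A_n$ be the complete market with equally likely states $g\in G_n$ and density proportional to $\e^g$. We consider only $n$ so large that $\max G_n-\min G_n>x_k+b$. Then consecutive points of
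\[
\Sigma_n=G_n+\{x_1,\dots,x_k\}
\]
are at most $\delta_n$ apart. Let $I_n=[\min\Sigma_n,\max\Sigma_n]$.

\smallskip\noindent Step 2: Let $X$ be the efficient gain of $A_nC_ZC_{Z'}$ provided by Lemma~\ref{L:star}. This market is complete and has equally likely states. Its density is proportional to $\exp(g+x_i+x'_j)$ and has distinct values. By Lemma~\ref{L:complete}\ref{c1},
\[
X(g,i,j)=-y_n(g+x_i+x'_j)
\]
for a non-decreasing function $y_n:\R\to\R$. Since $X$ is a gamble, $y_n$ is not constant on the interval $I_n\cup(I_n+b)$.

The third-period positions are multiples of $W'$, so $y_n$ satisfies \eqref{eq:harm} on $\Sigma_n$, with the present $\kappa\in[0,1]$. Wealth after two periods is $-\bar y_n(g+x_i)$, where
\[
\bar y_n(s)=\tfrac13\big(Z'_1\,y_n(s)+Z'_2\,y_n(s+a)+Z'_3\,y_n(s+b)\big).
\]
The second-period positions are multiples of $W$, so there are numbers $t_n(g)$ with
\begin{equation}\label{eq:second}
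\bar y_n(g+x_i)-\bar y_n(g)=t_n(g)\,(W_1-W_i),\qquad g\in G_n,\quad i=1,\dots,k.
\end{equation}

\smallskip\noindent Step 3: Suppose $0<\kappa<1$. If $y_n(b)=y_n(0)$, then \eqref{eq:harnack} gives $y_n(s+b)=y_n(s)$ for all $s\in\Sigma_n$. This would make $y_n$ constant on $I_n\cup(I_n+b)$, which is false. After an affine change of $y_n$ we may thus assume $y_n(0)=0$ and $y_n(b)=1$.

By Lemma~\ref{L:rigid}, $y_n\to e_\beta/e_\beta(b)$, where $\beta$ depends only on $a$, $b$ and $\kappa$. Since $e_\beta(s+x)=e_\beta(x)+\e^{\beta x}e_\beta(s)$, the functions $\bar y_n-\bar y_n(0)$ converge to a positive multiple of $e_\beta$. Taking $g=0$ in \eqref{eq:second}, we obtain
\[
\frac{W_1-W_i}{W_1-W_k}=\frac{e_\beta(x_i)}{e_\beta(x_k)},\qquad i=1,\dots,k.
\]
Hence $W$ is a positive multiple of $W_\alpha(Z)$ with $\alpha=\beta+1$.

\smallskip\noindent Step 4: Suppose $\kappa\in\{0,1\}$, and fix $n$. By \eqref{eq:second}, $t_n(g)=0$ holds exactly when $\bar y_n$ is constant on $[g,g+x_k]$. This cannot hold for all $g\in G_n$. Otherwise $\bar y_n$ would be constant on $I_n$, and $y_n$ would be constant on the overlapping intervals $I_n$ and $I_n+b$.

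If $\kappa=0$, then $y_n$ is constant on $[s,s+a]$ for each $s\in\Sigma_n$, hence on $I_n$. So $t_n(\min G_n)=0$. Let $g$ be the smallest grid point with $t_n(g)\neq0$. Then $\bar y_n$ is constant on $[g-\delta_n,g-\delta_n+x_k]$, which contains $[g,g+x_{k-1}]$. By \eqref{eq:second}, $W_1=\dots=W_{k-1}$. Thus $W$ is a positive multiple of $W_\infty(Z)$.

If $\kappa=1$, then $y_n$ is constant on $[s+a,s+b]$ for each $s\in\Sigma_n$, hence on $[\min\Sigma_n+a,\max\Sigma_n+b]$. So $t_n(\max G_n)=0$. Let $g$ be the largest grid point with $t_n(g)\neq0$. Then $\bar y_n$ is constant on $[g+\delta_n,g+\delta_n+x_k]$, which contains $[g+x_2,g+x_k]$. Hence $W_2=\dots=W_k$, and $W$ is a positive multiple of $W_{-\infty}(Z)$.

\smallskip\noindent Step 5: In every case $\alpha$ depends only on $Z'$. The map $W_\alpha$ is continuous on $\cP_k$ for finite $\alpha$, and on the densities with distinct values for infinite $\alpha$. So Lemma~\ref{L:complete}\ref{c2} removes the extra assumptions made on $Z$ in Step~1. If $\alpha$ is infinite, every $Z\in\cP_k$ is a limit of densities that have a two-valued efficient gain of norm one. By Lemma~\ref{L:complete}\ref{c2} again, $\pi$ is digital.
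\end{proof}

For finite $\alpha$, put $f_\alpha(z)=\int_1^z\varphi_\alpha(x)\,\dd x$ and $d_\alpha(Z)=\E[f_\alpha(Z)]$. Then $d_\alpha=D_\alpha$ for $\alpha\in\{0,1\}$, and otherwise
\[
d_\alpha(Z)=\frac{\E[Z^\alpha]-1}{\alpha(\alpha-1)}.
\]
So $D_\alpha$ is a continuous, strictly increasing function of $d_\alpha$.

\begin{proof}[Proof of Theorem~\ref{T:main}]
Assume \ref{m4}. If $W$ is a gamble with $\E[W]\leq0$, then $\pi(W)\leq\pi(W-\E[W]+\varepsilon)$ for small $\varepsilon>0$. The right-hand side tends to $h(0+)$ by Proposition~\ref{P:hara}\ref{h1}, so $W$ is never efficient. Therefore $\pi$ and $H_\alpha$ have the same efficient gains in every market, and $\pi(M)=h(H_\alpha(M))$. Proposition~\ref{P:hara} now gives \ref{m1}, \ref{m2} and \eqref{eq:main}.

Condition \ref{m3} follows from Proposition~\ref{P:hara}\ref{h3}. For finite $\alpha$, use the identity $\varphi_\alpha(zz')=\varphi_\alpha(z)+z^{\alpha-1}\varphi_\alpha(z')$. For $\alpha=\pm\infty$, note that a product of independent densities is maximal (minimal) only where both factors are. The order $\alpha$ is unique because, on three states with distinct values of $Z$, different orders give different rays $W_\alpha(Z)$.

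Now assume one of \ref{m1}--\ref{m3}, and take $\alpha$ from Proposition~\ref{P:demand}.

\smallskip\noindent Step 1: Let $\alpha$ be finite. We show that $c$ is a function of $D_\alpha$. For $Z,\tilde Z\in\cP_k$,
\[
\E[\tilde Z\,W_\alpha(Z)]=-\E[\varphi_\alpha(Z)(\tilde Z-Z)].
\]
The right-hand side is minus the derivative of $d_\alpha$ at $Z$ in the direction $\tilde Z-Z$. Consider a $C^1$ path in $\cP_k$ along which $d_\alpha$ has positive derivative. By Lemma~\ref{L:complete}\ref{c3}, the value of $c$ at each point of the path is smaller than its values immediately afterwards. Being continuous, $c$ is strictly increasing along the path.

Let $Z^0,Z^1\in\cP_k$ each attain their maximum in a single state, and let $d_\alpha(Z^0)<d_\alpha(Z^1)$. Both $c$ and $d_\alpha$ are invariant under permutations, so we may assume that this is state $1$ for both. For $\tau\in[0,1]$ and $\theta>0$ put
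\[
Z^\tau=(1-\tau)Z^0+\tau Z^1,\qquad Z^{\tau,\theta}=\frac{(Z^\tau)^\theta}{\E[(Z^\tau)^\theta]}.
\]
The derivative of $d_\alpha(Z^{\tau,\theta})$ in $\theta$ is the covariance of $\varphi_\alpha(Z^{\tau,\theta})$ and $\log Z^\tau$ under the measure with density $Z^{\tau,\theta}$. It is therefore positive. As $\theta$ runs from $0$ to $\infty$, the value $d_\alpha(Z^{\tau,\theta})$ runs from $0$ to $d_\alpha(k\one{\{1\}})\in(0,\infty]$, and this limit does not depend on $\tau$. The implicit function theorem gives a $C^1$ function $\theta(\tau)$ with
\[
d_\alpha(Z^{\tau,\theta(\tau)})=(1-\tau)\,d_\alpha(Z^0)+\tau\,d_\alpha(Z^1),\qquad\theta(0)=\theta(1)=1.
\]
Hence $c(Z^0)<c(Z^1)$.

The gradient of $d_\alpha$ within $\cP_k$ never vanishes. So any pair in $\cP_k$ with $d_\alpha(Z^0)\leq d_\alpha(Z^1)$ is a limit of pairs of the kind just treated, and satisfies $c(Z^0)\leq c(Z^1)$. Thus $c=h_k\circ D_\alpha$ on $\cP_k$ for some function $h_k$. A single curve $\theta\mapsto Z^{0,\theta}$ attains all values of $D_\alpha$ on $\cP_k$, so $h_k$ is continuous and strictly increasing. Its domain is $(0,D_\alpha(k\one{\{1\}}))$, which increases to $(0,\infty)$ with $k$.

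Splitting each state into $l$ equal parts changes neither $D_\alpha(Z)$ nor the law of the efficient gain $W_\alpha(Z)$. Hence $h_{kl}$ extends $h_k$. All the $h_k$ are therefore restrictions of one continuous, strictly increasing $h:(0,\infty)\to\R$.

\smallskip\noindent Step 2: Let $\alpha$ be finite, and let $W$ be a favourable gamble on $k$ equally likely states. Scale $W$ so that $s_\alpha(W)=H_\alpha(W)$. For $\alpha<1$ we then have $W>-1$, because marginal utility is infinite at $-1$. Let $Z\geq0$ have mean one and be proportional to
\[
\big((1-W)^+\big)^{p-1}\ \ (\alpha>1),\qquad \e^{-W}\ \ (\alpha=1),\qquad (1+W)^{p-1}\ \ (\alpha<1).
\]
The first-order condition gives $\E[ZW]=0$, so $Z$ is not constant. Equality holds in \eqref{eq:weak}, that is, $D_\alpha(Z)=H_\alpha(W)$. Moreover, $W_\alpha(Z)$ is a positive multiple of $W\wedge1$ if $\alpha>1$, and of $W$ otherwise.

For $Z^\varepsilon=(1-\varepsilon)Z+\varepsilon\in\cP_k$, the gain $W-\varepsilon\E[W]$ belongs to $C_{Z^\varepsilon}$. Thus
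\[
\pi(W-\varepsilon\E[W])\leq h(D_\alpha(Z^\varepsilon))=\pi(W_\alpha(Z^\varepsilon)).
\]
Letting $\varepsilon\downarrow0$ and using monotonicity, we get
\[
\pi(W)\leq h(H_\alpha(W))=\pi(W_\alpha(Z))\leq\pi(W).
\]

\smallskip\noindent Step 3: Let $\alpha=\pm\infty$. Then $\pi$ is digital, so by hypothesis it is risk averse. Proposition~\ref{P:demand} and continuity give $c=h_k\circ D_\alpha$ on $\cP_k$, where
\[
h_k(x)=\begin{cases}
\pi\big(1-k\e^{-x}\one{\{1\}}\big),\quad 0<x<\log k,&\alpha=\infty,\\
\pi\big(k\e^{x}\one{\{1\}}-1\big),\quad x>0,&\alpha=-\infty.
\end{cases}
\]
By (P1) and (P3), $h_k$ is continuous and strictly increasing.

Splitting the states into equal parts cannot decrease $c(Z)$. It cannot increase $c(Z)$ either. Indeed, the conditional expectation of an efficient gain given the original states is a favourable gain of the original market, and it performs at least as well by risk aversion. As in Step~1, the $h_k$ are restrictions of one function $h$.

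Let $W$ be a favourable gamble on equally likely states, scaled so that $s_\alpha(W)=H_\alpha(W)=:x$. We have $\pi(W)\leq h(D_\alpha(Z))$ for every density $Z$ with $\E[ZW]=0$. Proposition~\ref{P:hara}\ref{h2}, applied to the span of $W$, gives $\pi(W)\leq h(x)$.

For the reverse inequality, recall that if $0\leq Y\leq N$, then the variable with values in $\{0,N\}$ and mean $\E[Y]$ is a mean-preserving spread of $Y$. For $\alpha=\infty$, take $Y=(1-W)^+$, which has mean $\e^{-x}$, and $N=k\e^{-x}$ with $k$ large. Then $\pi(W)\geq\pi(1-Y)\geq h_k(x)$. For $\alpha=-\infty$, take $Y=1+W$, which has mean $\e^x$, and $N=k\e^x$ with $k$ large. Again $\pi(W)\geq h_k(x)$.

\smallskip\noindent Step 4: We have proved $\pi=h\circ H_\alpha$ for favourable gambles whose laws have rational probabilities. Any other favourable gamble can be approximated from above and from below, in first-order stochastic dominance, by laws with the same values and rational probabilities. Two laws ordered in this way can be realized by pointwise ordered variables on one finite space. So (P1), (P2) and Proposition~\ref{P:hara}\ref{h1} extend the identity to all favourable gambles. This is \ref{m4}.
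\end{proof}

\section{Identically distributed returns}\label{A:iid}

\begin{proof}[Proof of Theorem~\ref{T:iid}]
The ray spanned by $W_\alpha(Z)$ depends continuously on $(\alpha,Z)$, for $\alpha\in[-\infty,\infty]$ and $Z$ with distinct values. By compactness of $[-\infty,\infty]$ and Lemma~\ref{L:complete}\ref{c2}, it suffices to treat generic $Z\in\cP_k$. Label the states so that $x_i=\log(Z_i/Z_1)$ satisfies $0=x_1<\dots<x_k$. Let $-\xi$ be efficient in $C_Z$, so that $\xi_1\leq\dots\leq\xi_k$ and $\xi_1<\xi_k$.

Let $X$ be efficient in $C_Z^n$. Every permutation of the periods turns $X$ into another efficient gain. Let $-Y$ be the average of these gains. It has price zero and positive mean, so $Y$ is not constant. By the hypothesis and regularity, $Y(i_1,\dots,i_n)$ is an affine function of each $\xi_{i_m}$, with non-negative slope, when the other coordinates are fixed.

By rational independence, the sum $x_{i_1}+\dots+x_{i_n}$ determines $(i_1,\dots,i_n)$ up to order. Together with the symmetry of $Y$ and Lemma~\ref{L:complete}\ref{c1}, this gives
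\[
Y=y_n(x_{i_1}+\dots+x_{i_n})
\]
for a non-decreasing $y_n:\R\to\R$.

Suppose first that $\xi_1<\xi_j<\xi_k$ for some $j$. Let $t(i_1,\dots,i_{n-1})\geq0$ be the slope of $Y$ in the last coordinate. It is again affine in each $\xi_{i_m}$. So every value of $t$ is a convex combination of its values on $\{1,k\}^{n-1}$, and for $t(j,\dots,j)$ all weights are positive. If $t(j,\dots,j)=0$, then $t\equiv0$, and $Y$ would be constant by symmetry. Hence $t(j,\dots,j)>0$.

Apply Lemma~\ref{L:rigid} with $a=x_j$, $b=x_k$ and $\kappa=(\xi_j-\xi_1)/(\xi_k-\xi_1)$ to the normalized functions $s\mapsto y_n((n-1)a+s)$. They satisfy \eqref{eq:harm} on
\[
\Sigma_n=\{-ma+m'(b-a):\ m,m'\in\mathbb N_0,\ m+m'\leq n-1\}.
\]
These sets increase to a dense subset of $\R$, since $a/b$ is irrational. Evaluating the limit at $s=x_i$ gives $(\xi_i-\xi_1)/(\xi_k-\xi_1)=e_\beta(x_i)/e_\beta(x_k)$. So $-\xi$ is a positive multiple of $W_{\beta+1}(Z)$.

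Suppose next that $\xi$ takes two values, with $\xi_j<\xi_{j+1}$. If $j=1$ or $j=k-1$, then $-\xi$ is a positive multiple of $W_{-\infty}(Z)$ or $W_\infty(Z)$. Assume $1<j<k-1$. Then $Y=v(m)$, where $m$ is the number of coordinates exceeding $j$ and $v$ is non-decreasing. For large $n$ and all $m=0,\dots,n-1$,
\[
(n-m)\,x_j+m\,x_k>(n-m-1)\,x_1+(m+1)\,x_{j+1},
\]
because $x_j>x_1$ and $x_k>x_{j+1}$. Since $y_n$ is non-decreasing, $v(m)\geq v(m+1)$. So $Y$ is constant, a contradiction.
\end{proof}

\section{Economic implications}\label{A:econ}

\begin{proof}[Proof of Corollary~\ref{C:msr}]
By Theorem~\ref{T:main}, $\pi=h\circ H_\alpha$ on favourable gambles. A favourable gain in a two-state market $C_Z$ has squared Sharpe ratio $\Var(Z)$ and HARA ratio $D_\alpha(Z)$. So two-state densities with equal variance have equal $D_\alpha$.

Fix $z>0$ with $z\neq1$. Let $Z$ be the two-state density that takes the value $z$ with a small probability, chosen so that $\Var(Z)=v$, and let $v\downarrow0$. For $\alpha=\infty$ we get $D_\alpha(Z)\to(\log z)^+$, and for $\alpha=-\infty$ we get $D_\alpha(Z)\to(\log z)^-$. For finite $\alpha$ we get $d_\alpha(Z)/v\to f_\alpha(z)/(z-1)^2$. The limit must not depend on $z$, which leaves only $\alpha=2$.
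\end{proof}

\begin{proof}[Proof of Corollary~\ref{C:var}]
On a fixed space, $V$ is $1$-Lipschitz in the maximum norm and
\[
V(W)=\min\{\E[ZW]+c_V(Z):\ Z\geq0,\ \E[Z]=1\}.
\]
Risk aversion gives $V(W)\leq\E[W]$, so $c_V(1)=0$. The function $\pi_V$ is scale invariant, and it inherits law invariance, monotonicity and risk aversion from $V$.

Given a gamble $W$, choose a density $Z$ with $\E[ZW]<0$. The bound $V(tW')\leq t\,\E[ZW']+c_V(Z)$ confines the optimal $t$ to a compact interval, uniformly for $W'$ near $W$. So $\pi_V$ is finite and continuous, and the supremum is attained.

Suppose $W$ is favourable and $\pi_V(W)=0$. Then $V$ has a supergradient $Z\geq0$ at $0$ with $\E[ZW]\leq0$. It is non-constant and has $c_V(Z)=0$. By convexity $c_V((1+Z)/2)=0$, contradicting non-degeneracy. Hence an optimal $t$ is positive for favourable $W$, and cash invariance gives the strict increase in (P3).

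Cash invariance also gives $\pi_V(C_Z)=c_V(Z)$. So \ref{m4} implies $c_V=h\circ D_\alpha$. Conversely, for favourable $W$, Fenchel duality gives
\[
\pi_V(W)=\max_{t\in\R}V(tW)=\min\{c_V(Z):\ Z\geq0,\ \E[Z]=1,\ \E[ZW]=0\}.
\]
Since $c_V$ is convex and finite on densities, both minima in this proof equal the infima over strictly positive $Z$. If $c_V=h\circ D_\alpha$, we obtain \eqref{eq:var} and, by Proposition~\ref{P:hara}\ref{h2}, condition \ref{m4}.

For the last claim, let $Z$ be a two-state density. Near $W=1-Z$, the function $V$ agrees with $\E-\frac12\Var$, whose gradient at $W$ is $Z$. By concavity,
\[
c_V(Z)=V(W)-\E[ZW]=\tfrac12\Var(Z).
\]
Corollary~\ref{C:msr} gives $\alpha=2$. Two-state densities attain every positive variance, so $h(x)=(\e^{2x}-1)/2$. Thus \eqref{eq:var} reads $V(W)=\inf_Z\{\E[ZW]+\frac12\Var(Z)\}$, which is the monotone mean--variance utility of \cite{MMRT}.
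\end{proof}

\begin{proof}[Proof of Corollary~\ref{C:dev}]
Suppose that $W'$ has positive mean and is dominated by $W$ in second-order stochastic dominance. Then $W'$ is a mean-preserving spread of $W\wedge m$, where $m>0$ is chosen so that the means agree. Hence
\[
\pi_\varrho(W)=\max_{0\leq m\leq\max W}\frac{(\E[W\wedge m])^+}{\varrho(W\wedge m)},
\]
and $\pi_\varrho$ is law invariant, monotone and risk averse. The formula also shows scale invariance and continuity. Adding cash to an optimal $W\wedge m$ raises its mean and leaves its deviation unchanged, which gives (P3).

For centred $\zeta$, define the polar gauge
\[
\varrho^\circ(\zeta)=\max\{-\E[\zeta W]:\ \varrho(W)\leq1\}.
\]
If $W'\leq W\in C_Z$, then $\E[W']\leq\E[(1-Z)W']$, with equality when $W'\in C_Z$. It follows that $\pi_\varrho(C_Z)=\varrho^\circ(Z-1)$.

Assume \ref{m4}. Then $\theta\varrho^\circ(\zeta)=h(D_\alpha(1+\theta\zeta))$ for $\zeta\neq0$ and small $\theta>0$. Put $N(\zeta)=\sqrt{\Var(\zeta)}$ for finite $\alpha$, $N(\zeta)=\max\zeta$ for $\alpha=\infty$, and $N(\zeta)=-\min\zeta$ for $\alpha=-\infty$. For finite $\alpha$ we have $d_\alpha(1+\theta\zeta)\sim\theta^2\Var(\zeta)/2$ as $\theta\downarrow0$. In all three cases, therefore, $N(\zeta)<N(\zeta')$ implies $\varrho^\circ(\zeta)<\varrho^\circ(\zeta')$, even when $\zeta$ and $\zeta'$ live on different spaces.

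Both functions are positively homogeneous, so $\varrho^\circ$ is a constant multiple of $N$. By the bipolar theorem, $\varrho(W)$ is a constant multiple of
\[
\max\{-\E[\zeta W]:\ \E[\zeta]=0,\ N(\zeta)\leq1\}.
\]
In the three cases this equals $\sqrt{\Var(W)}$, $\max W-\E[W]$ and $\E[W]-\min W$.

Conversely, for these three deviations $\pi_\varrho$ equals, respectively, $\MSR=(\e^{2H_2}-1)^{1/2}$, $\e^{H_\infty}-1$ and $1-\e^{-H_{-\infty}}$ on favourable gambles. So \ref{m4} holds.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BL} A.~E. Bernardo and O.~Ledoit. Gain, loss, and asset pricing. \emph{J. Polit. Econ.} 108 (2000), 144--172.

\bibitem{CS} D.~Cass and J.~E. Stiglitz. The structure of investor preferences and asset returns, and separability in portfolio allocation. \emph{J. Econom. Theory} 2 (1970), 122--160.

\bibitem{C03} A.~\v{C}ern\'y. Generalised Sharpe ratios and asset pricing in incomplete markets. \emph{Eur. Finance Rev.} 7 (2003), 191--233.

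\bibitem{CR} A.~\v{C}ern\'y and J.~Ruf. On integrability of local utility maximizing strategies. arXiv:2610.17915.

\bibitem{CRS} A.~\v{C}ern\'y, J.~Ruf, and M.~Schweizer. Dynamically optimal portfolios for monotone mean--variance preferences. arXiv:2503.08272.

\bibitem{CRS2} A.~\v{C}ern\'y, J.~Ruf, and M.~Schweizer. Cash-invariant hull representation of divergence preferences. arXiv:2607.03305.

\bibitem{CM} A.~Cherny and D.~Madan. New measures for performance evaluation. \emph{Rev. Financ. Stud.} 22 (2009), 2571--2606.

\bibitem{CD} G.~Choquet and J.~Deny. Sur l'\'equation de convolution $\mu=\mu*\sigma$. \emph{C. R. Acad. Sci. Paris} 250 (1960), 799--801.

\bibitem{CLWZ} X.~Cui, D.~Li, S.~Wang, and S.~Zhu. Better than dynamic mean-variance: time inconsistency and free cash flow stream. \emph{Math. Finance} 22 (2012), 346--378.

\bibitem{Deny} J.~Deny. Sur l'\'equation de convolution $\mu=\mu*\sigma$. \emph{S\'eminaire Brelot--Choquet--Deny, Th\'eorie du potentiel} 4 (1959--1960).

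\bibitem{Dybvig} P.~H. Dybvig. Distributional analysis of portfolio choice. \emph{J. Business} 61 (1988), 369--393.

\bibitem{Hakansson} N.~H. Hakansson. On optimal myopic portfolio policies, with and without serial correlation of yields. \emph{J. Business} 44 (1971), 324--334.

\bibitem{HS} L.~P. Hansen and T.~J. Sargent. Robust control and model uncertainty. \emph{Amer. Econ. Rev.} 91(2) (2001), 60--66.

\bibitem{Hodges} S.~Hodges. A generalization of the Sharpe ratio and its applications to valuation bounds and risk measures. FORC preprint, University of Warwick, 1998.

\bibitem{KS} M.~Kupper and W.~Schachermayer. Representation results for law invariant time consistent functions. \emph{Math. Financ. Econ.} 2 (2009), 189--210.

\bibitem{MMRT} F.~Maccheroni, M.~Marinacci, A.~Rustichini, and M.~Taboga. Portfolio selection with monotone mean--variance preferences. \emph{Math. Finance} 19 (2009), 487--521.

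\bibitem{Mossin} J.~Mossin. Optimal multiperiod portfolio policies. \emph{J. Business} 41 (1968), 215--229.

\bibitem{MPST} X.~Mu, L.~Pomatto, P.~Strack, and O.~Tamuz. From Blackwell dominance in large samples to R\'enyi divergences and back again. \emph{Econometrica} 89 (2021), 475--506.

\bibitem{PS} A.~Pichler and R.~Schlotter. Entropy based risk measures. \emph{European J. Oper. Res.} 285 (2020), 223--236.

\bibitem{Rock} R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{RUZ} R.~T. Rockafellar, S.~Uryasev, and M.~Zabarankin. Generalized deviations in risk analysis. \emph{Finance Stoch.} 10 (2006), 51--74.

\bibitem{Sam} P.~A. Samuelson. The problem of integrability in utility theory. \emph{Economica} 17 (1950), 355--385.

\bibitem{Zh} M.~Zhitlukhin. Monotone Sharpe ratios and related measures of investment performance. arXiv:1809.10193.

\end{thebibliography}
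\end{document}
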